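# CONVEX COMBINATIONS OF I.I.D. SIMULATION DISTRIBUTIONS FOR BOUNDARY CROSSING BY AN ARBITRARY RANDOM WALK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers importance sampling estimation of the probability $P\le 1/4$ that a real random walk with i.i.d. increments reaches an upper boundary. The simulation is restricted to convex combinations of i.i.d. distributions: an increment distribution is drawn before each run and is not changed during the run. We show that for every increment distribution and every boundary with time horizon $n$, some such scheme has relative second moment at most $C(\log(1/P)+\log\log(n+2))^{16}$, where $C$ is an absolute constant. Nothing is assumed about the tails. Over an infinite horizon the bound is $C_p(\log(1/P))^{16}$ for all nonnegative boundaries, provided the increment distribution $p$ has negative mean and $E[X^+\log^\varepsilon(e+X^+)]<\infty$ for some $\varepsilon>0$.

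Examples show that the $\log\log$ term cannot be dropped, that the exponent cannot be lowered below $\log_2e$, and that a bounded number of distributions does not suffice. The upper bounds are existence results. The simulation distributions are built from the laws of partial sums, and the cost of computing them is not counted.

## 1. INTRODUCTION

An importance sampling scheme is easiest to run when it draws all increments independently from one distribution. Sadowsky and Bucklew (1989) showed that, for a light-tailed sum crossing a threshold at a fixed time, exactly one such scheme is efficient: the exponential twist. For events that can occur in several ways they used convex combinations of twists; see also Sadowsky and Bucklew (1990). Their design problem is to find an efficient scheme within a class that can be implemented. We ask how far their class, the convex combinations of i.i.d. distributions, extends when the time of crossing is free and the increment distribution is arbitrary.

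Earlier answers depend on the tails. Siegmund (1976) treated level crossing with exponential moments, and Chan and Lai (2007) used mixtures of twists for nonlinear boundaries. For heavy tails, Asmussen, Binswanger and Højgaard (2000) showed that natural schemes fail. Bassamboo, Juneja and Zeevi (2007) proved that no single i.i.d. scheme is efficient for the related problem of overflow within a busy cycle. Blanchet and Glynn (2008) obtained efficiency with state-dependent sampling. The closest work to ours is Murthy, Juneja and Blanchet (2014). For regularly varying increments they select a block of time at random, and then either plant a large jump or twist truncated increments. In their own settings these schemes have better variance bounds than ours. Without any tail assumption, Hahn and Klass (1997) showed that a truncated exponential bound determines the tail of a sum at a fixed time to within a factor of two in the exponent.

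Our main result is that one class of schemes serves for all increment distributions and all boundaries, at a polylogarithmic cost. The idea is to begin with a state-dependent rule and freeze it. The sum of a sample is unchanged by reordering. In a random order, a coarsely rounded partial sum says little about the next increment. So a rule frozen at a suitable state performs nearly as well on the whole sample as the rule that keeps adapting.

Several ingredients are borrowed. Conditioning on a random part of a sample to make the rest nearly independent is a standard idea; see Austin (2020). Rounding a partial sum by the value of a tail probability is used for approximate counting by Gopalan et al. (2011). Our likelihood ratios are the mixture martingales of Robbins (1970), and we include a defensive component as in Hesterberg (1995).

## 2. IMPORTANCE SAMPLING BACKGROUND

Let $X,X_1,X_2,\dots$ be i.i.d. real random variables with law $p$, and let $S_k=X_1+\dots+X_k$. A *boundary* is any sequence $b_k\in\mathbf R\cup\{+\infty\}$. Define
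$$\tau=\inf\{k\ge1:S_k\ge b_k\},\qquad P=\mathcal P(\tau<\infty).$$
The boundary has *horizon* $n$ if $b_k=\infty$ for $k>n$. We assume $0<P\le1/4$, and write
$$\ell(z)=1+\log(1/z),\qquad \ell=\ell(P).$$
The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

A *tilt* is a positive Borel function $f$ with $Ef(X)=1$. It specifies the simulation distribution $f(x)p(dx)$. A *mixture* is a finite convex combination
$$R(x_1,\dots,x_k)=\sum_f c_f\prod_{j=1}^kf(x_j).$$
We abbreviate $R(X_1,\dots,X_k)$ to $R(k)$. This is a positive martingale with mean one, so
$$\mathcal P\big(\sup_kR(k)\ge z\big)\le1/z. \tag{1}$$

To make every run terminate, divide time into blocks $D_i=\{2^i,\dots,2^{i+1}-1\}$, $i\ge0$. A *block scheme* consists of probabilities $a_i$ and mixtures $R_i$. One run proceeds as follows. Select $i$ with probability $a_i$, and select a tilt $f$ according to the coefficients of $R_i$. Generate i.i.d. increments from $fp$ until $\tau$ or the end of $D_i$, whichever comes first. Return
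$$Z=\frac{1\{\tau\in D_i\}}{a_iR_i(\tau)}.$$
If $a_i>0$ whenever $\mathcal P(\tau\in D_i)>0$, then $E^*Z=P$, where $E^*$ is the simulation expectation. The relative second moment is
$$L=\frac{E^*Z^2}{P^2}=\frac1{P^2}\sum_i\frac1{a_i}E\Big[\frac{1\{\tau\in D_i\}}{R_i(\tau)}\Big]. \tag{2}$$
Relative precision $\epsilon$ requires $(L-1)/\epsilon^2$ runs. The same convex combination without time limits has weight $1/\sum_ia_iR_i(\tau)$, so its second moment is no larger.

Our lower bounds apply to a wider class. A *mixed i.i.d. scheme* draws a law $q$, and possibly a time limit, from any prior and then samples i.i.d. from $q$. Its estimator must satisfy $E^*[Z1_D]=\mathcal P(D)$ for every event $D\subset\{\tau<\infty\}$ determined by the path up to $\tau$. By the Cauchy–Schwarz inequality,
$$L\ge\frac{\mathcal P(D)^2}{P^2\,\sup_q q(D)}, \tag{3}$$
where $q(D)$ is the probability of $D$ under i.i.d. sampling from $q$, and $q$ ranges over the laws used.

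We also need a standard consequence of the superadditivity of relative entropy with respect to a product measure. Let $\Gamma\le B$ be a symmetric probability density with respect to $p^k$, and let $\Gamma^{(h)}$ be its marginal on $h$ coordinates. Then
$$E\big[\Gamma^{(h)}\log\Gamma^{(h)}\big]\le\frac{\log B}{\lfloor k/h\rfloor}. \tag{4}$$

## 3. BOUNDARY CROSSING BY I.I.D. SUMS

### 3.1 The Simulation Problem

Define
$$P_i=\mathcal P(S_k\ge b_k\text{ for some }k\in D_i),\qquad \ell_i=\ell(P_i),\qquad \lambda(k)=\ell+\log\log(k+2).$$
Blocks with $P_i=0$ are discarded.

**Theorem 1:** Let $p$ and the boundary be arbitrary, with $0<P\le1/4$ and $E[\lambda(\tau)^8\mid\tau<\infty]<\infty$. Then there is a block scheme with
$$L\le C\,\big(E[\lambda(\tau)^8\mid\tau<\infty]\big)^2. \tag{5}$$
The mixture $R_i$ has at most $C\ell_i^{11}$ tilts, all bounded and nondecreasing. The mean number of increments in a run is at most $C\,E[\tau(\ell+\log\tau)^8\mid\tau<\infty]$. In particular, if the boundary has horizon $n$, then
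$$L\le C\big(\ell+\log\log(n+2)\big)^{16}.$$

For comparison, a run of the zero-variance scheme has mean length $E[\tau\mid\tau<\infty]$. The next statement includes the ruin problem, $b_k\equiv t$.

**Corollary:** Suppose that $EX<0$ and $E[X^+\log^\varepsilon(e+X^+)]<\infty$ for some $\varepsilon>0$. There is a constant $C_p$ such that every boundary with all $b_k\ge0$ and $0<P\le 1/4$ has a block scheme with $L\le C_p\,\ell^{16}$.

The proofs occupy Sections 3.2–3.4.

### 3.2 Freezing a State-Dependent Rule

For a finite family $\mathcal F$ of tilts, define the mixture
$$R[\mathcal F](x_1,\dots,x_N)=\frac1{|\mathcal F|^2}\sum_{f,g\in\mathcal F}\ \prod_{i=1}^N\frac{f(x_i)+g(x_i)}2 .$$
Our first lemma compares this mixture with any rule that looks at part of a sample and then chooses a tilt for the next observation. It holds for observations in any space.

**Lemma 1:** Fix $x=(x_1,\dots,x_N)$ and an integer $0\le k<N/2$. Assign a tilt $f_B\in\mathcal F$ to each $k$-subset $B$ of $\{1,\dots,N\}$. If $B$ is uniform and $I$ is uniform on the complement of $B$, then
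$$N\,E\log f_B(x_I)\le\log R[\mathcal F](x)+4\log|\mathcal F|.$$

**Proof:** Let $(B,B')$ be a uniform pair of disjoint $k$-subsets, and let $O$ be the set of remaining indices. For $f,g\in\mathcal F$ put
$$T_{f,g}=\sum_{i\in B'}\log f(x_i)+\sum_{i\in B}\log g(x_i)+\frac12\sum_{i\in O}\log\big(f(x_i)g(x_i)\big).$$
In $T_{f_B,f_{B'}}$, each tilt is evaluated at uniform indices outside the set that selected it. Hence $ET_{f_B,f_{B'}}=N\,E\log f_B(x_I)$.

Fix $f$ and $g$. Write $q_i=(f(x_i)+g(x_i))/2$, $u_i=f(x_i)/q_i$ and $v_i=g(x_i)/q_i$. Since $\sqrt{fg}\le(f+g)/2$,
$$e^{T_{f,g}}\le\prod_{i=1}^Nq_i\ \prod_{i\in B'}u_i\ \prod_{i\in B}v_i .$$
Let $\bar u,\bar v$ be the averages of the $u_i$ and $v_i$, so that $\bar u+\bar v=2$. The Cauchy–Schwarz and Maclaurin inequalities give
$$E\Big(\prod_{B'}u_i\prod_Bv_i\Big)^{1/2}\le\Big(E\prod_{B'}u_i\cdot E\prod_Bv_i\Big)^{1/2}\le(\bar u\bar v)^{k/2}\le1.$$
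Thus $Ee^{T_{f,g}/2}\le(\prod_i q_i)^{1/2}$. By concavity of the logarithm and the square root,
$$\tfrac12ET_{f_B,f_{B'}}\le\log\sum_{f,g}Ee^{T_{f,g}/2}\le\log\big(|\mathcal F|^2R[\mathcal F](x)^{1/2}\big).\qquad\blacksquare$$

We now describe the rules to be frozen. Fix $0<\psi<1$ and put $\kappa=\ell(\psi)$. Given a nondecreasing function $G:\mathbf R\to[1,1/\psi]$ and an integer $\beta\ge1$, define the tilts
$$r_s^{G,\beta}(x)=\frac{E\,G(s+x+S_{\beta-1})}{E\,G(s+S_\beta)},\qquad s\in\mathbf R .$$
These are the transition ratios of the zero-variance scheme for $G$, at state $s$ with $\beta$ steps remaining. They telescope:
$$G(y_1+\dots+y_m)=E\,G(S_m)\prod_{k=1}^m r^{G,\,m-k+1}_{y_1+\dots+y_{k-1}}(y_k). \tag{6}$$

To apply Lemma 1 we must round $s$. Let $H(s,\cdot)$ be measurable functions on a probability space, with values in $[1,1/\psi]$ and nondecreasing in $s$. Put $u(s)=EH(s,\cdot)$ and $H_v=\sup\{H(s,\cdot):u(s)\le v\}$. By monotone convergence, whenever $u(s)\le v$,
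$$H(s,\cdot)\le H_v,\qquad u(s)\le EH_v\le v. \tag{7}$$
A single rounding would incur an error at every step, and the total would grow with the number of steps. The next lemma expresses the rounding error through further tilts with small coefficients.

**Lemma 2:** Let $0<\delta\le1$. There are families of tilts $\mathcal F_0,\dots,\mathcal F_\beta$ with $|\mathcal F_j|\le2^{j+1}\kappa/\delta$, and numbers $0<\epsilon_j\le4\delta2^{-j}$, with the following property. For each $s$ there are $f_j\in\mathcal F_j$ such that, for all $x$,
$$\log r_s^{G,\beta}(x)\le\log f_0(x)+\sum_{j=1}^\beta\epsilon_j\log f_j(x)+\frac{C\delta(\kappa+\log(1/\delta))}{\beta}. \tag{8}$$
The members of $\mathcal F_0$ are bounded and nondecreasing.

**Proof:** Use (7) with $H(s,z)=G(s+z_1+\dots+z_\beta)$ on $(\mathbf R^\beta,p^\beta)$. Let $v_j$ be the smallest number of the form $\exp(i\delta2^{-j})$, with $i$ an integer, that is at least $u(s)$. As $s$ varies, $v_j$ takes at most $2^{j+1}\kappa/\delta$ values. The grids are nested, so $v_j$ determines $v_{j-1}$.

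Let $\Gamma_j=H_{v_j}/EH_{v_j}$. This is a symmetric density with values in $[\psi,1/\psi]$. Let $h_j$ be its one-coordinate marginal, and put $\epsilon_j=\exp(\delta2^{1-j})-1$. Then $2\delta 2^{-j}\le\epsilon_j\le4\delta2^{-j}$, and (7) gives
$$r_s^{G,\beta}\le e^{\delta2^{-\beta}}h_\beta,\qquad \Gamma_j\le(1+\epsilon_j)\Gamma_{j-1}.$$
Consequently $((1+\epsilon_j)\Gamma_{j-1}-\Gamma_j)/\epsilon_j$ is a symmetric probability density, bounded by $e/(\epsilon_j\psi)$. Its one-coordinate marginal $w_j$ satisfies $h_j=h_{j-1}+\epsilon_j(h_{j-1}-w_j)$. Therefore
$$\log r_s^{G,\beta}\le\log h_0+\sum_{j=1}^\beta\epsilon_j\Big(1-\frac{w_j}{h_{j-1}}\Big)+\frac\delta\beta. \tag{9}$$

There is an absolute constant $C_0$ such that, for all $h>0$ and $w\ge0$,
$$e^{1-w/h}\le F(h,w):=1+h-w+C_0\big[(\sqrt h-1)^2+(\sqrt w-1)^2\big].$$
Near $(1,1)$ this follows from Taylor's theorem. Away from $(1,1)$ the bracket is bounded below and the left side is at most $e$, so it follows from $w\le2+2(\sqrt w-1)^2$.

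For any probability density $h$ we have $E(\sqrt h-1)^2\le E[h\log h]$. Hence (4) gives
$$EF(h_{j-1},w_j)\le1+C(\kappa+j+\log(1/\delta))/\beta .$$
Set $f_0=h_0$ and $f_j=F(h_{j-1},w_j)/EF(h_{j-1},w_j)$. Each $f_j$ is a tilt determined by $v_j$, and for $j\ge1$,
$$1-w_j/h_{j-1}\le\log f_j+C(\kappa+j+\log(1/\delta))/\beta .$$
Substituting in (9) and summing the error terms proves (8). $\blacksquare$

### 3.3 Crossing in a Short Window

**Proposition:** Let $0<\psi<1$, $\kappa=\ell(\psi)$ and $W=\{n,\dots,n+d\}$, where $n\ge1$ and $0\le d\le n/(3\kappa)$. Suppose that
$$\mathcal P(S_k\ge b_k\text{ for some }k\in W)\le\psi .$$
Then there is a mixture $R$ of at most $C\kappa^{10}$ bounded nondecreasing tilts such that
$$\mathcal P\Big(\tau\in W,\ R(\tau)<\frac1{C\kappa^{13}\psi}\Big)\le7\psi^2. \tag{10}$$

**Proof:** We may assume that some $b_k$, $k\in W$, is finite. We may also assume that $\psi$ is smaller than any prescribed absolute constant, since otherwise $R\equiv1$ will do.

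*Step 1: a product bound for the indicator.* Put $m=\lfloor n/2\rfloor$ and $m'=n-m$, and note that $d\le m$. For $y\in\mathbf R^d$ let
$$M(y)=\max_{0\le j\le d}(y_1+\dots+y_j-b_{n+j}).$$
A crossing occurs in $W$ exactly when $U+V\ge0$, where
$$U=S_m,\qquad V=S_n-S_m+M(X_{n+1},\dots,X_{n+d})$$
are independent. Define $\phi_U(s)=\min\{1/\psi,\,1/\mathcal P(U\ge s)\}$, and define $\phi_V$ likewise. Both functions are nondecreasing, with values in $[1,1/\psi]$. Since $\mathcal P(\phi_U(U)>z)\le1/z$, and similarly for $V$,
$$E\phi_U(U)\le\kappa,\qquad E\phi_V(V)\le\kappa. \tag{11}$$
If $u+v\ge0$, then $\mathcal P(U\ge u)\mathcal P(V\ge v)\le\psi$, and so
$$\phi_U(u)\phi_V(v)\ge1/\psi. \tag{12}$$

*Step 2: the last $d$ increments.* Let $\Phi(s)=E\phi_V(s+M(X_1,\dots,X_d))$. This function is nondecreasing, takes values in $[1,1/\psi]$, and satisfies $E\Phi(S_{m'})\le\kappa$.

Apply (7) to $H(s,y)=\phi_V(s+M(y))$ with $v=\exp\lceil\log\Phi(s)\rceil$. At most $2\kappa$ densities $H_v/EH_v$ arise. Their average $\zeta$ is a probability density with respect to $p^d$, with values in $[\psi,1/\psi]$, and
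$$\phi_V(s+M(y))\le2e\kappa\,\Phi(s)\,\zeta(y)\quad\text{for all }s,y. \tag{13}$$

Let $\mathcal U_N$ be the average of $\log\zeta(X_{i_1},\dots,X_{i_d})$ over ordered $d$-tuples of distinct indices in $\{1,\dots,N\}$. If $d=0$ this is zero. Otherwise put $h=\lfloor n/d\rfloor\ge2\kappa$. As in Hoeffding (1963), $h\,\mathcal U_n$ is an average, over permutations, of sums over $h$ disjoint tuples. Jensen's inequality therefore gives $Ee^{h\mathcal U_n}\le1$. The U-statistics $\mathcal U_N$ form a reversed martingale, so Doob's inequality yields
$$\mathcal P\Big(\max_{N\in W}\mathcal U_N>1\Big)\le e^{-h}\le\psi^2. \tag{14}$$

*Step 3: reordering.* Fix $N\in W$ and a sample $x=(x_1,\dots,x_N)$ whose sum is at least $b_N$. Let $Y$ be a uniformly random reordering of $x$. In Steps 3 and 4, $E_Y$ denotes expectation over this reordering.

Let $u$ be the sum of the last $m$ entries of $Y$, and let
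$$v=Y_1+\dots+Y_{m'}+M(Y_{m'+1},\dots,Y_{m'+d}).$$
Taking $j=N-n$ in the definition of $M$ shows that $u+v\ge0$. Thus (12) applies. Also, $u$ has the same distribution as $Y_1+\dots+Y_m$.

We expand $\phi_U$ over $m$ steps and $\Phi$ over $m'$ steps by (6). This gives $n$ steps in all. A step $\sigma$ consists of a function $G\in\{\phi_U,\Phi\}$, a position $k\le m'$, and a number $\beta_\sigma$ of remaining increments. Define
$$\gamma_\sigma=E_Y\log r^{G,\beta_\sigma}_{Y_1+\dots+Y_{k-1}}(Y_k).$$
Taking logarithms and expectations in (12), and using (11) and (13), we obtain
$$\log(1/\psi)\le3\log\kappa+\log(2e)+\mathcal U_N(x)+\sum_\sigma\gamma_\sigma. \tag{15}$$

*Step 4: freezing.* For each $\sigma$ apply Lemma 2 with $\delta=\beta_\sigma/(n\kappa)$. Write $R_\sigma=R[\mathcal F_0]$ and $R_{\sigma,j}=R[\mathcal F_j]$, and denote the coefficients by $\epsilon_{\sigma,j}$. None of these depends on $N$ or $x$.

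The tilts in (8) are selected by the set of the first $k-1$ indices, and $k-1<N/2$. So Lemma 1 applies to each term. Since $N\le2n$,
$$\begin{aligned}N\gamma_\sigma\le{}&\log R_\sigma(x)+4\log\frac{2\kappa}\delta+\sum_j\epsilon_{\sigma,j}\Big(\log R_{\sigma,j}(x)+4\log\frac{2^{j+1}\kappa}\delta\Big)+C\,\frac{\kappa+\log(1/\delta)}\kappa\\ \le{}&\log R_\sigma(x)+\sum_j\epsilon_{\sigma,j}\log R_{\sigma,j}(x)+8\log\kappa+C\Big(1+\log\frac n{\beta_\sigma}\Big).\end{aligned}$$
Each value of $\beta_\sigma$ occurs at most twice, so $\sum_\sigma\log(n/\beta_\sigma)\le2n$. Let $\alpha=\sum_{\sigma,j}\epsilon_{\sigma,j}\le4n/\kappa$, and define the mixtures
$$R'=\frac1\alpha\sum_{\sigma,j}\epsilon_{\sigma,j}R_{\sigma,j},\qquad \bar R=\frac1n\sum_\sigma R_\sigma .$$
Summing over $\sigma$ and using concavity gives
$$N\sum_\sigma\gamma_\sigma\le\sum_\sigma\log R_\sigma(x)+\alpha\log R'(x)+n(8\log\kappa+C). \tag{16}$$

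Let $\Omega$ be the event that $\tau\in W$, $\mathcal U_\tau\le1$, $R'(\tau)\le\psi^{-2}$ and $\bar R(\tau)\le\psi^{-2}$. By (1) and (14),
$$\mathcal P(\{\tau\in W\}\setminus\Omega)\le3\psi^2.$$
On $\Omega$ take $N=\tau$ and $x=(X_1,\dots,X_\tau)$. Then $\alpha\log R'(x)\le8n$. For small $\psi$, (15) shows that $\sum_\sigma\gamma_\sigma\ge0$, so we may replace $N$ by $n$ on the left of (16). Combining (15) and (16), we have on $\Omega$
$$\frac1n\sum_\sigma\log R_\sigma(\tau)\ge\theta:=\log(1/\psi)-11\log\kappa-C. \tag{17}$$
For small $\psi$ we also have $\theta\ge0$.

*Step 5: keeping few components.* Fix a path in $\Omega$, choose $\sigma$ uniformly, and put $T=\log R_\sigma(\tau)$. Then $E_\sigma T\ge\theta$ and $E_\sigma e^T\le\psi^{-2}$. Call $\sigma$ *good* if $T\ge\theta-1$, and let $\pi$ be the fraction of good steps. Using $z^+\le e^{z-1}$,
$$1\le E_\sigma(T-\theta+1)^+\le\pi\big(2\log(1/\psi)+1\big)+E_\sigma\big(T-2\log(1/\psi)\big)^+\le2\kappa\pi+1/e .$$
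Hence $\pi\ge1/(4\kappa)$.

Draw $K=\lceil8\kappa^2\rceil$ steps independently. For each path in $\Omega$, the chance that none is good is at most $e^{-2\kappa}\le\psi^2$. By Fubini's theorem and Markov's inequality, with chance at least $3/4$ the paths in $\Omega$ having no good selected step have probability at most $4\psi^2$. With chance at least $1/2$, every selected step has $\beta_\sigma>n/(4K)$. Fix a selection with both properties, and let $R$ be the average of the selected $R_\sigma$.

This mixture has at most $K(8\kappa^2K)^2\le C\kappa^{10}$ tilts. On any path with a good selected step,
$$R(\tau)\ge e^{\theta-1}/K\ge1/(C\kappa^{13}\psi).$$
This proves (10). $\blacksquare$

### 3.4 From Windows to an Unbounded Horizon

Divide $D_i$ into at most $4\ell_i$ windows, each containing at most $\lfloor2^i/(3\ell_i)\rfloor+1$ consecutive times. Apply the Proposition to each window with $\psi=P_i$. Let $R_i$ give weight $1/2$ to the tilt $f\equiv1$ and weight $1/2$ to the average of the window mixtures. Then $R_i$ has at most $C\ell_i^{11}$ tilts.

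We always have $1/R_i\le2$. On $\{\tau\in D_i\}$ we have $1/R_i(\tau)\le C\ell_i^{14}P_i$, except on a set of probability at most $28\ell_iP_i^2$. Thus
$$E\Big[\frac{1\{\tau\in D_i\}}{R_i(\tau)}\Big]\le C\ell_i^{14}P_i^2 .$$
Put $A=\sum_i\ell_i^7P_i$, which is at least $P$ and is shown below to be finite. With $a_i=\ell_i^7P_i/A$, formula (2) gives
$$L\le C(A/P)^2. \tag{18}$$
If the boundary is finite at only one time, as in the problem of Sadowsky and Bucklew (1989), this already gives $L\le C\ell^{14}$.

In general one path may be above the boundary in many blocks, so $A$ could seem much larger than $P$. Symmetry limits this overlap.

**Lemma 3:** Suppose $P\le1/4$. Let $B$ be an event of positive probability that is invariant under permutations of $X_1,\dots,X_k$. Then
$$\mathcal P\Big(\tau>\frac k{8\,\ell(\mathcal P(B))}\ \Big|\ B\Big)\ge\frac12 .$$

**Proof:** Let $h$ be the integer part of $k/(8\ell(\mathcal P(B)))$. The case $h=0$ is trivial. Otherwise $\lfloor k/h\rfloor\ge8\log(1/\mathcal P(B))$. By (4), the conditional law of $(X_1,\dots,X_h)$ has relative entropy at most $1/8$ with respect to $p^h$. Pinsker's inequality gives $\mathcal P(\tau\le h\mid B)\le P+1/4\le1/2$. $\blacksquare$

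**Proof of Theorem 1:** The event defining $P_i$ is invariant under permutations of the first $2^i$ increments. Lemma 3 gives
$$P_i\le2\,\mathcal P\big(2^i/(8\ell_i)<\tau<2^{i+1}\big). \tag{19}$$

Put $\lambda_i=\ell+2\log(i+1)$. Note that $z\,\ell(z)^7\le Cz'\ell(z')^7$ for $z\le z'\le1$. Hence the blocks with $P_i\le P/(i+1)^2$ contribute at most
$$CP\sum_i\lambda_i^7/(i+1)^2\le CP\ell^7$$
to $A$. The other blocks have $\ell_i\le\lambda_i$. By (19), they contribute at most
$$2E\Big[\sum_{i\in I(\tau)}\lambda_i^7;\ \tau<\infty\Big],\qquad I(k)=\{i:k<2^{i+1}<16k\lambda_i\}.$$
Since $\lambda_i\le C\ell2^{i/2}$, every $i\in I(k)$ satisfies $i\le C+2\log_2(k\ell)$. Therefore $\lambda_i\le C\lambda(k)$ on $I(k)$, and so $|I(k)|\le C\lambda(k)$. We conclude that
$$A\le CP\,E[\lambda(\tau)^8\mid\tau<\infty],$$
and (5) follows from (18).

The mean run length is at most $(2/P)\sum_i2^i\ell_i^7P_i$. Repeat the argument with $4^i$ in place of $(i+1)^2$, and with $\lambda_i=\ell+2i$. The small blocks again contribute at most $CP\ell^7$ to the sum. On $I(k)$ we now have $\lambda_i\le C(\ell+\log k)$, and $\sum_{i\in I(k)}2^i\le Ck(\ell+\log k)$. This gives the stated bound. $\blacksquare$

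**Proof of the Corollary:** Choose $t>0$ so that $\max(X,-t)$ has negative mean. Truncate the increments below at $-t$ and above at $2^i$. A union bound for the upper truncation and Kolmogorov's inequality give
$$P_i\le\mathcal P(S_k\ge0\text{ for some }k\in D_i)\le C_p2^{-i}\big(1+E\min(X^+,2^i)^2\big).$$
For $x\ge0$,
$$\sum_i(i+1)^\varepsilon2^{-i}\min(x,2^i)^2\le C_\varepsilon\big(1+x\log^\varepsilon(e+x)\big).$$
Hence $E[\log^\varepsilon(\tau+2);\tau<\infty]\le C_p$, uniformly in the boundary. The function $w\mapsto\log^8(e^7+w)$ is concave on $[0,\infty)$, so
$$E\big[(\log\log(\tau+2))^8\mid\tau<\infty\big]\le\varepsilon^{-8}\log^8(e^7+C_p/P)\le C_p\ell^8 .$$
Now apply (5). $\blacksquare$

### 3.5 Three Examples

We next show that the form of Theorem 1 is forced.

**Theorem 2:** Each of the following holds for some sequence of problems with finite horizon $n$ and $P\to0$.

(a) The walk is simple and symmetric, and every mixed i.i.d. scheme has $L\ge c/P$ and $L\ge c\sqrt{\log\log n}$.

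(b) We have $n\le C\log\ell$, and every mixed i.i.d. scheme has $L\ge c\,\ell^{\log_2e}/\sqrt{\log\ell}$.

(c) We have $n\le C\ell$, and every mixed i.i.d. scheme using only $J$ laws has $L\ge c\,\ell^{-4}\exp(c\ell/J^2)$.

By (a), over a long enough horizon the whole class may gain only a constant factor over ordinary Monte Carlo. By (b), the square-root growth familiar from exponential twisting does not hold uniformly in $p$. By (c), a polylogarithmic bound on $L$ can require order $\sqrt{\ell/\log\ell}$ laws.

**Proof of (a):** Let $u$ be a large integer, and let $\nu$ be the standard normal tail probability at $u$. Put
$$k_j=\lceil\nu^{-3}\rceil(9u^4)^j,\qquad 1\le j\le j^*=\lceil1/(u\nu)\rceil .$$
Set $b_{k_j}=u\sqrt{k_j}$, and $b_k=\infty$ at all other times. The horizon $n=k_{j^*}$ satisfies $\log\log n\le u^2$.

Let $B_j=\{u\le S_{k_j}/\sqrt{k_j}\le u+1/u\}$. By the Berry–Esseen theorem, $P\le2/u$ and $\mathcal P(B_j)\ge\nu/2$. Lemma 3 gives $\mathcal P(\tau=k_j\mid B_j)\ge1/2$. Thus the event $D=\bigcup_j(B_j\cap\{\tau=k_j\})$, restricted to paths with increments $\pm1$, has probability at least $1/(4u)$.

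In bounding $q(D)$ we may assume that $q$ is supported on $\{-1,1\}$. Let $\mu$ be its mean. A path of length $k$ with sum $s\ge0$ has likelihood ratio
$$(1-\mu^2)^{(k-s)/2}(1+\mu)^s\le e^{\mu^+s}.$$
So the indices with $\mu\sqrt{k_j}\le1/u$ contribute at most $e^2P$ to $q(D)$. For indices with $\mu\sqrt{k_j}\ge3u$, Chebyshev's inequality gives $q(B_j)\le9/(\mu^2k_j)$, and these terms sum to at most $2/u^2$. At most one index remains. For it $|\mu|\le1/2$, so each binomial point mass is at most $C/\sqrt{k_j}$, and $q(B_j)\le C/u$.

Hence $\sup_qq(D)\le C/u$, and (3) gives $L\ge cu$. This proves both bounds. $\blacksquare$

**Proof of (b):** Give the point $z_j=(n+1)^j$ mass $p_j=2^{1-2^j}$ for $1\le j\le n$, and put the remaining mass at $0$. Let $b_n=\sum_jz_j$ be the only finite boundary value. Let $D$ be the event that each $z_j$ occurs exactly once, so $\mathcal P(D)=n!\prod_jp_j$.

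Compare expansions in base $n+1$. Any other crossing requires, for some $j$, that $z_j$ occur at least twice and that each larger point occur exactly once. Since $p_j=2^{-j}\prod_{i<j}p_i$, this has probability at most
$$n!\,p_j^2\prod_{i>j}p_i=2^{-j}\mathcal P(D).$$
Thus $\mathcal P(D)\le P\le2\mathcal P(D)$, and $\ell$ is of order $2^n$. For every $q$ we have $q(D)=n!\prod_jq(\{z_j\})\le n!/n^n$. Now (3) gives $L\ge ce^n/\sqrt n$. $\blacksquare$

**Proof of (c):** For each integer $h\in[n/2,n-1]$, give the point $2n-h$ mass $4^{-n}/\binom{n-1}h$. Divide the remaining mass equally between $0$ and $1$. Let $b_n=2n$ be the only finite boundary value.

Let $B_h$ be the event that one increment equals $2n-h$, exactly $h$ equal $1$, and the rest equal $0$. All the $B_h$ have the same probability $\pi$, of order $n8^{-n}$. A crossing requires a large increment. Crossings with exactly one large increment have probability at most $n^2\pi$. The chance of two or more is at most $n^416^{-n}$. Hence $\pi\le P\le Cn^2\pi$, and $\ell$ is of order $n$.

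Under any $q$, given that a specified increment is large and the others lie in $\{0,1\}$, the number of ones is binomial. If $J\le n/8$ and $n$ is large, some $h$ is at distance at least $n/(8J)$ from all $J$ binomial means. Hoeffding's inequality gives $q(B_h)\le\exp(-n/(32J^2))$ for each law used, and (3) proves the claim. If $J>n/8$, the claim follows from $L\ge1$. $\blacksquare$

## 4. GENERALIZATIONS

The order of the real line was used to obtain the product bound and to round partial sums. When the sum takes finitely many values, no rounding is needed and the target set may be arbitrary.

**Theorem 3:** Let the $X_i$ be i.i.d. in an abelian group of order $K$, and let $\mathcal E$ be a subset with $P=\mathcal P(S_n\in\mathcal E)>0$. There is a mixture $R$ such that $R(x)\ge1/(K^6P)$ whenever $x_1+\dots+x_n\in\mathcal E$. In particular, its relative second moment is at most $K^6$.

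**Proof:** Put $\phi_k(s)=\min\{1/P,\,1/\mathcal P(S_k=s)\}$, and let $m,m'$ be as before. Then $E\phi_k(S_k)\le K$, and $\phi_m(u)\phi_{m'}(v)\ge1/P$ whenever $u+v\in\mathcal E$. Reordering and (6) give $\log(1/P)\le2\log K+\sum_\sigma\gamma_\sigma$. Each step has a family $\mathcal F_\sigma$ of at most $K$ tilts, so Lemma 1 gives $n\gamma_\sigma\le\log R[\mathcal F_\sigma](x)+4\log K$. Take $R$ to be the average of the $n$ mixtures $R[\mathcal F_\sigma]$. $\blacksquare$

General bounds of this kind for exchangeable laws, such as that of Christandl, König and Renner (2009), have a factor polynomial in $n$ whose degree grows with the alphabet. The factor in Theorem 3 does not depend on $n$.

Three questions remain. The best exponent in the finite-horizon bound lies between $\log_2e$ and $16$, and we have not determined it. Our proof uses the freedom to reorder a crossing path, so it does not cover a walk that is killed at a lower barrier, as in overflow within a busy cycle. Finally, the tilts $r_s^{G,\beta}$ involve the laws of partial sums. Theorem 1 shows what convex combinations of i.i.d. distributions can achieve, but it does not provide an inexpensive way to find a good one.
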